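# Worst-Case Limits of Convex Programming for Location Estimation from Unsigned Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $n$ locations in $\mathbb R^d$, for fixed $d\ge2$, from noisy measurements of $m$ unsigned pairwise lines. Özyeşil, Singer and Basri posed this task as least squares with repulsion constraints, and introduced a semidefinite relaxation (SDR). General theory bounds the ratio between the two optimal values by $O(m^2)$. We show that on the complete graph the worst-case ratio is $\Theta(n^2)$, the square root of the general bound. If at least $m_*\ge20n$ pairs are measured and at least $m_*$ are not, the ratio can be $\Omega(m_*^2)$. Both lower bounds hold at arbitrarily small adversarial noise.

We also prove limits for all efficient algorithms on general graphs. For every $\eta>0$, it is NP-hard to approximate the constrained least squares value within $n^{4-\eta}$. Given lines of accuracy $\epsilon$, it is NP-hard to find any locations that fit them within $n^{2-\eta}\epsilon$, whereas semidefinite rounding achieves $O(m)\epsilon$. Unless NP = RP, no efficient estimator always reaches a fixed small location error, even when all fits within $n^{2-\eta}\epsilon$ have vanishing error.

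## 1. Introduction

Many positioning systems observe how objects are aligned without observing how far apart they are. In structure from motion, once the camera orientations are known, the epipolar constraints of an image pair determine the line through the two camera centers. With exact lines, uniqueness of the locations is decided by parallel rigidity theory [14]. With noisy lines, one must also keep the estimated locations from clustering.

An *instance* is a graph on $n$ vertices with a set $E$ of $m$ edges. Each edge carries a unit vector $\gamma_{ij}\in\mathbb R^d$, known only up to sign. With $Q_{ij}=I_d-\gamma_{ij}\gamma_{ij}^T$, the program proposed in [9] is

$$\mathrm{OPT}=\inf\Big\{F(\mathbf t):=\sum_{(i,j)\in E}\|Q_{ij}(\mathbf t_i-\mathbf t_j)\|^2\ :\ \|\mathbf t_i-\mathbf t_j\|\ge1\text{ on }E\Big\}.\tag{1.1}$$

Its relaxation replaces $\mathbf t\mathbf t^T$ by a matrix $T=UU^T\succeq0$. Write $U_i\in\mathbb R^{d\times r}$ for the blocks of $U$, and $D_{ij}=U_i-U_j$. The relaxation is then

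$$\mathrm{SDR}=\inf\Big\{F(U):=\sum_{(i,j)\in E}\|Q_{ij}D_{ij}\|_F^2\ :\ \|D_{ij}\|_F\ge1\text{ on }E\Big\}.\tag{1.2}$$

We omit the centering constraint of [9], which affects neither value. We ask how large the *gap* $\mathrm{OPT}/\mathrm{SDR}$ can be, and how much any efficient method can improve on (1.2).

**Existing Guarantees:** In [9], the SDR is proved exact without noise and stable with noise. The stability constant depends on the shortest edge and on a spectral gap of the true formation. Rank-one solutions are observed experimentally below a noise threshold. Low-noise tightness of other relaxations is proved in [1, 3], and a perturbation bound for bearings is given in [10]. If the signs of the lines are known, clustering can be penalized or excluded by convex constraints, as in [8, 11].

The closest worst-case result is due to Luo, Sidiropoulos, Tseng and Zhang [6]. They study the minimization of $\|x\|^2$ subject to $m$ constraints $x^TA_ix\ge1$ with $A_i\succeq0$. They prove NP-hardness and, in the real case, a tight $O(m^2)$ bound on the gap. Karnin et al. [4] exclude an approximation scheme for the related furthest hyperplane problem. Lower bounds for these general programs do not transfer to (1.1), where every constraint is a distance and brings its own unweighted cost term. Localization from angles is known to be NP-hard when unit-disk constraints [2] or noisy distances [5] are also imposed. Our instances contain lines only.

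**Main Contributions and Broader Context:**

(i) On the complete graph, the worst-case gap is $\Theta(n^2)$ (Theorem 2.2 and Proposition 2.3). The upper bound comes from a new rounding procedure, and improves the $O(n^4)$ given by the method of [6].

(ii) Let $m_*=\min\{m,\binom n2-m\}$. Whenever $m_*\ge20n$, the gap can be $\Omega(m_*^2)$ (Theorem 2.4). Thus the worst case has order $n^4$ when 99% of the pairs are measured, and order $n^2$ when all of them are.

(iii) On general graphs, approximating OPT within $n^{4-\eta}$ is NP-hard (Theorem 2.5).

(iv) The obstacle does not depend on the formulation (1.1). Semidefinite rounding fits the lines within $O(m)$ times the noise level, and on general graphs a factor $n^{2-\eta}$ is NP-hard (Proposition 3.1 and Theorem 3.2). Unless NP = RP, this limits the stability theorem that any efficient estimator can satisfy (Theorem 3.3).

Several ingredients are classical. In Hua's geometry of matrices [13], a family of matrices with pairwise differences of rank one has a common left factor or a common right factor for all its differences. The upper bound in (i) rests on a quantitative form of this fact. The lower bound in (i) uses the linear distortion needed to embed a simplex in a line (cf. [7]). A dense fan of forbidden directions appears in the tight example of [6]. We realize such a fan with $k^2$ edges on $O(k)$ locations, using ruler constructions in the style of von Staudt.

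**Organization of the Paper:** Section 2 treats the gap and the approximability of (1.1). Section 3 treats angular fit and stable recovery, and §4 lists open questions. The longer proofs are in the appendices.

**Notation:** For nonzero vectors, $s(\mathbf u,\mathbf w)$ is the sine of the angle between their spans. For unit vectors it equals $\|\mathbf u\mathbf u^T-\mathbf w\mathbf w^T\|_F/\sqrt2$, so it is a metric on lines. The vector $\xi\in\mathbb R^r$ is standard Gaussian. For a standard Gaussian scalar $g$, we use $\Pr(|g|<x)\le\sqrt{2/\pi}\,x\le x$. If $Q,Q'$ project onto the orthogonal complements of two lines at angle $\varphi$, then

$$Q+Q'\succeq(1-|\cos\varphi|)I_d.\tag{1.3}$$

In complexity statements, lines are specified by rational direction vectors.

## 2. Location Estimation by SDR

### 2.1. Noise Model and Gaussian Rounding

For locations with $\mathbf t_i\ne\mathbf t_j$ on $E$, define the *misfit*

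$$\theta(\mathbf t)=\max_{(i,j)\in E}s(\mathbf t_i-\mathbf t_j,\gamma_{ij}).$$

An instance is *$\epsilon$-accurate* if its graph is generically parallel rigid in $\mathbb R^d$ and some generic ground truth $\mathbf t^0$ has $\theta(\mathbf t^0)\le\epsilon$. Up to a factor $\sqrt2$ in $\epsilon$, these are the hypotheses of the stability theorem in [9, §2.3]. Generic configurations are dense, so any $\mathbf t$ with $\theta(\mathbf t)<\epsilon$ has such a ground truth arbitrarily close to it.

We first record the general bound, which follows the argument of [6].

**Proposition 2.1.** *Let $U$ be feasible for (1.2). With probability at least $1/2$, the vector $\mathbf t=4m\sqrt d\,U\xi$ is feasible for (1.1) and satisfies $F(\mathbf t)\le64dm^2F(U)$.*

*Proof.* Each $D_{ij}$ has a singular value at least $1/\sqrt d$, so each constraint fails with probability at most $1/(4m)$. Since $\mathbb EF(U\xi)=F(U)$, the cost bound fails with probability at most $1/4$. ∎

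In particular, $\mathrm{OPT}>0$ implies $\mathrm{SDR}>0$.

### 2.2. Complete Measurement Graphs

The large multiplier in Proposition 2.1 prevents every collision at once. On the complete graph it is cheaper to allow collisions and repair them, placing first the vertices that are most expensive to move.

**Algorithm 1** (Rounding a feasible $U$ on the complete graph).

1. Let $\lambda_i$ be the smallest eigenvalue of $\sum_{j\ne i}Q_{ij}$, with unit eigenvector $\mathbf u_i$. Relabel so that $\lambda_1\ge\dots\ge\lambda_n$.
2. Draw $\xi$, and set $M=256n$.
3. For $i=1,\dots,n$, set $\mathbf t_i=MU_i\xi+h_i\mathbf u_i$. Here $h_i$ is the least element of $\{0,2,\dots,2(i-1)\}$ for which $\|\mathbf t_i-\mathbf t_j\|\ge1$ for all $j<i$.

Each earlier vertex rules out at most one of the $i$ candidates. Hence the algorithm always returns a feasible point.

**Theorem 2.2 (Rounding on the Complete Graph).** *For arbitrary lines on the complete graph, in any dimension, Algorithm 1 satisfies $F(\mathbf t)\le Cn^2F(U)$ with probability at least $1/2$, where $C$ is an absolute constant. Hence $\mathrm{OPT}\le Cn^2\,\mathrm{SDR}$.*

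*Proof.* See Appendix A.

**Proposition 2.3.** *For every $d\ge2$, $n\ge3$ and $\epsilon>0$, some $\epsilon$-accurate instance on the complete graph has gap at least $n^2/384$.*

*Proof.* Take unit vectors $\gamma,\gamma'$ at an angle $0<\varphi<\min\{\epsilon,n^{-2}\}$, with complementary projections $Q,Q'$. Fix a set $I$ of $a=\lceil n/2\rceil$ vertices. Assign $\gamma$ to the edges inside $I$ and $\gamma'$ to all other edges. The locations $i\gamma'$ have misfit less than $\epsilon$.

Let $\mathbf f_1,\dots,\mathbf f_n$ be orthonormal. The feasible point $U_i=\gamma'\mathbf f_i^T/\sqrt2$ gives $\mathrm{SDR}\le\binom a2\sin^2\varphi$.

Now let $\mathbf t$ be feasible for (1.1). For $i,j\in I$ and $l\notin I$,

$$\|Q'(\mathbf t_i-\mathbf t_j)\|^2\le2\|Q'(\mathbf t_i-\mathbf t_l)\|^2+2\|Q'(\mathbf t_j-\mathbf t_l)\|^2.$$

Average over the $n-a\ge a-1$ choices of $l$, sum over pairs in $I$, and apply (1.3). This gives

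$$(1-\cos\varphi)\sum_{\{i,j\}\subseteq I}\|\mathbf t_i-\mathbf t_j\|^2\le2F(\mathbf t).$$

If $F(\mathbf t)\le3/4$, the numbers $\gamma^T\mathbf t_i$, $i\in I$, are $1/2$-separated. The sum is then at least $a^2(a^2-1)/48$, so $F(\mathbf t)\ge a^2(a^2-1)\sin^2\varphi/192$. This last bound is below $3/4$, so it holds for every feasible $\mathbf t$. The gap is therefore at least $a(a+1)/96$. ∎

### 2.3. Incomplete Measurement Graphs

**Theorem 2.4 (Gap with Missing Measurements).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $\epsilon>0$, and suppose $m_*=\min\{m,\binom n2-m\}\ge20n$. Then some $\epsilon$-accurate instance with $n$ vertices and $m$ edges has gap at least $cm_*^2$.*

This matches Proposition 2.1 whenever a fixed positive fraction of the pairs is unmeasured. It also shows that Theorem 2.2 can fail once the number of missing pairs is superlinear in $n$. Other polynomial-time methods cannot improve the exponent of Proposition 2.1 unless P = NP.

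**Theorem 2.5 (Hardness of Approximation).** *Fix $d\ge2$ and $\eta>0$. It is NP-hard to approximate OPT within a factor $n^{4-\eta}$, even on $2^{-n}$-accurate instances. Consequently, the same holds for the factor $m^{2-\eta}$.*

*Proofs.* See Appendices B and C.

*Remark 1.* A gap greater than one excludes a rank-one solution of (1.2). Hence no positive noise threshold depending only on the graph guarantees tightness, even for complete graphs with $n\ge20$. Our ground truths approach degenerate positions as $\epsilon\to0$, so this is compatible with a threshold that depends on the true locations.

## 3. Limits of Stable Recovery

We now drop the cost (1.1) and ask for any locations consistent with the data.

### 3.1. Fitting the Lines by Semidefinite Programming

On an $\epsilon$-accurate instance, a multiple of $\mathbf t^0$ satisfies

$$\|D_{ij}\|_F^2\ge1,\qquad\|Q_{ij}D_{ij}\|_F^2\le\epsilon^2\|D_{ij}\|_F^2,\qquad(i,j)\in E.\tag{3.1}$$

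These constraints are linear in $T=UU^T$.

**Proposition 3.1.** *If $U$ satisfies (3.1), then $\theta(U\xi)\le4m\epsilon$ with probability at least $1/2$.*

*Proof.* We may assume $\epsilon\le1/2$. Fix an edge and normalize $\|D_{ij}\|_F=1$. The Gaussian variable $X=\gamma_{ij}^TD_{ij}\xi$ has variance at least $3/4$. Write $Q_{ij}D_{ij}\xi=X\mathbf b+\mathbf z$ with $\mathbf z$ independent of $X$. Then $\|\mathbf b\|\le2\epsilon$ and $\mathbb E\|\mathbf z\|\le\epsilon$. Conditioning on $\mathbf z$ gives

$$\Pr(\|\mathbf z\|>2m\epsilon|X|)\le\sqrt{\frac2\pi}\cdot\frac2{\sqrt3}\cdot\frac1{2m}\le\frac1{2m}.$$

Outside this event, the misfit of the edge is at most $(2m+2)\epsilon$. A union bound completes the proof. ∎

With $2\epsilon$ in place of $\epsilon$, the system (3.1) is strictly feasible. The ellipsoid method then solves it in time polynomial in the input size and in the logarithm of the ratio between the longest and shortest edges of $\mathbf t^0$.

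### 3.2. Computational Lower Bounds

**Theorem 3.2 (Hardness of Fitting).** *Fix $d\ge2$ and $\eta>0$. Given an instance and $\epsilon>0$, it is NP-hard to distinguish the case that the instance is $\epsilon$-accurate from the case that every $\mathbf t$ has $\theta(\mathbf t)>n^{2-\eta}\epsilon$.*

To pass from fit to location error, let $\mathbf t_c$ be the centroid of $\mathbf t^0$, and use the normalized error of [9]:

$$\mathrm{NRMSE}(\mathbf t)=\min_{a\in\mathbb R,\ \mathbf b\in\mathbb R^d}\left(\frac{\sum_i\|a\mathbf t_i+\mathbf b-\mathbf t_i^0\|^2}{\sum_i\|\mathbf t_i^0-\mathbf t_c\|^2}\right)^{1/2}.$$

Call an $\epsilon$-accurate instance *$(\kappa,\beta)$-identifiable* if $\theta(\mathbf t)\le\kappa\epsilon$ implies $\mathrm{NRMSE}(\mathbf t)\le\beta$. An ideal stability theorem would guarantee error $\beta$ for $\kappa=1$. The method of §3.1 guarantees it for $\kappa=8m\le4n^2$.

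**Theorem 3.3 (Hardness of Stable Recovery).** *Fix $d\ge2$ and $0<\eta<1$. Suppose a randomized polynomial-time algorithm, given the lines and $\epsilon$, attains $\mathrm{NRMSE}\le10^{-3}$ with probability at least $2/3$ on every $(n^{2-\eta},n^{-\eta/4})$-identifiable instance. Then NP = RP.*

*Proofs.* See Appendices B and D.

*Remark 2.* If the signs of the $\gamma_{ij}$ are revealed, fitting them within $\epsilon$ is a second-order cone feasibility problem [11], and a constant $\kappa$ suffices. The polynomial loss in Theorems 3.2 and 3.3 is thus the price of not knowing the signs.

## 4. Conclusion and Future Work

We determined the order of the worst-case gap of (1.2) on complete graphs, and for $m\ge20n$ with edge density bounded away from one. For general graphs, we also determined the best exponents that efficient algorithms can achieve for cost and for angular fit. All lower bounds use adversarial, nearly degenerate formations.

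Two questions remain open here. The first is the exact gap for incomplete graphs with $o(n^2)$ missing pairs. The second is whether a stronger relaxation can beat the factor $n^2$ on complete graphs, which our hardness results do not cover.

## Appendix A. Proof of Theorem 2.2

Put $S=F(U)$ and $e_{ij}=\|Q_{ij}D_{ij}\|_F$. Call an edge *rough* if $e_{ij}>1/2$. There are at most $4S$ rough edges.

On every other edge, $\mathbf a_{ij}=D_{ij}^T\gamma_{ij}$ has norm at least $\sqrt3/2$, and we set $\alpha_{ij}=\mathbf a_{ij}/\|\mathbf a_{ij}\|$. On a rough edge, let $\alpha_{ij}=\alpha_{ji}$ be any unit vector in $\mathbb R^r$. In both cases $\alpha_{ij}=\pm\alpha_{ji}$.

**Lemma A.1.** *For distinct $i,j,l$,*

$$s(\gamma_{ij},\gamma_{il})^2\,s(\alpha_{ij},\alpha_{il})^2\le16(e_{ij}^2+e_{il}^2+e_{jl}^2).$$

*Proof.* The claim is immediate if $ij$ or $il$ is rough. Otherwise, let $B=\gamma_{ij}\mathbf a_{ij}^T-\gamma_{il}\mathbf a_{il}^T$. Since $D_{ij}-D_{il}=D_{lj}$, the matrix $B$ is within $e_{ij}+e_{il}+e_{jl}$ of a matrix of rank at most one. Its top two singular values therefore satisfy

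$$\sigma_1\le\|\mathbf a_{ij}\|+\|\mathbf a_{il}\|,\qquad\sigma_2\le e_{ij}+e_{il}+e_{jl}.$$

Taking the second exterior power of $B$ gives

$$\sigma_1\sigma_2=\|\mathbf a_{ij}\|\|\mathbf a_{il}\|\,s(\gamma_{ij},\gamma_{il})\,s(\alpha_{ij},\alpha_{il}).$$

So the product of the sines is at most $(4/\sqrt3)(e_{ij}+e_{il}+e_{jl})$. Square this and apply Cauchy–Schwarz. ∎

Observe that $\lambda_i=\min_{\mathbf u}\sum_{j\ne i}s(\gamma_{ij},\mathbf u)^2\le n$. Define similarly

$$\rho_i=\min_{\mathbf w}\sum_{j\ne i}s(\alpha_{ij},\mathbf w)^2,$$

and let the unit vector $\mathbf w_i$ attain the minimum. The next lemma says that the vectors $\alpha_{ij}$ nearly agree at vertices that are expensive to move.

**Lemma A.2.** $\sum_i\lambda_i\rho_i\le192nS$.

*Proof.* Fix $i$ and choose $j\ne i$ uniformly. Let $X$ and $Y$ be the centered versions of $\gamma_{ij}\gamma_{ij}^T/\sqrt2$ and $\alpha_{ij}\alpha_{ij}^T/\sqrt2$, viewed as vectors. For an independent copy $(X',Y')$, expansion gives

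$$\mathbb E\|X-X'\|^2\|Y-Y'\|^2=2\,\mathbb E\|X\|^2\|Y\|^2+2\,\mathbb E\|X\|^2\,\mathbb E\|Y\|^2+4\|\mathbb E\,X\otimes Y\|^2.$$

Also $\mathbb E\|X\|^2=\frac12\mathbb E\|X-X'\|^2\ge\lambda_i/(2(n-1))$, and likewise $\mathbb E\|Y\|^2\ge\rho_i/(2(n-1))$. Keeping only the middle term yields

$$\lambda_i\rho_i\le4\sum_{\{j,l\}\not\ni i}s(\gamma_{ij},\gamma_{il})^2s(\alpha_{ij},\alpha_{il})^2.$$

Apply Lemma A.1 and sum over $i$. Each triangle is counted three times, and each edge lies in $n-2$ triangles. ∎

Next, divide the vertices into blocks $I_\ell=\{i\le n:2^\ell\le i<2^{\ell+1}\}$ for $0\le\ell\le\log_2n$. One direction per block suffices.

**Lemma A.3.** *There are unit vectors $\mathbf w^{(\ell)}$, $\ell\ge1$, such that*

$$\Phi_\ell:=\sum_{i\in I_\ell}\lambda_i\sum_{j<i}s(\alpha_{ij},\mathbf w^{(\ell)})^2\qquad\text{satisfies}\qquad\sum_{\ell\ge1}\Phi_\ell\le5184\,nS.$$

*Proof.* Take $\mathbf w^{(\ell)}=\mathbf w_p$ with $p$ uniform in $I_{\ell-1}$. The triangle inequality gives

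$$s(\alpha_{ij},\mathbf w_p)^2\le3\big[s(\alpha_{ij},\mathbf w_i)^2+s(\mathbf w_i,\alpha_{ip})^2+s(\alpha_{ip},\mathbf w_p)^2\big].$$

For $i\in I_\ell$, there are at most $4|I_{\ell-1}|$ indices $j<i$, and $\lambda_i\le\lambda_p$. Hence

$$\mathbb E_p\Phi_\ell\le15\sum_{i\in I_\ell}\lambda_i\rho_i+12\sum_{p\in I_{\ell-1}}\lambda_p\rho_p.$$

For each $\ell$, fix a $p$ that does at least as well as the average. Then sum over $\ell$ and use Lemma A.2. ∎

*Proof of Theorem 2.2.* Put $\tau_\ell=2^{\ell+4}/M$. Let $\mathcal G$ be the event that $|\langle\mathbf w^{(\ell)},\xi\rangle|\ge2\tau_\ell$ for all $\ell\ge1$. Then

$$\Pr(\mathcal G^c)\le\sum_\ell2\tau_\ell\le64n/M=1/4.$$

For unit vectors $\alpha,\mathbf w$ and $\tau>0$, we have

$$\Pr\big(|\langle\alpha,\xi\rangle|<\tau,\ |\langle\mathbf w,\xi\rangle|\ge2\tau\big)\le s(\alpha,\mathbf w)^2/\tau.\tag{A.1}$$

To see this, let $\mathbf w^\perp$ be the component of $\mathbf w$ orthogonal to $\alpha$. The event implies both $|\langle\alpha,\xi\rangle|<\tau$ and $|\langle\mathbf w^\perp,\xi\rangle|\ge\tau$. These two events are independent, with probabilities at most $\tau$ and $s(\alpha,\mathbf w)^2/\tau^2$.

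We have $h_1=0$. For $i\in I_\ell$ with $\ell\ge1$, let $b_i$ be the number of earlier vertices that rule out a candidate for $h_i$. Then $h_i\le2b_i$ and $b_i<2^{\ell+1}$, so

$$h_i^2\le2^{\ell+3}b_i.$$

If $j<i$ rules out a candidate, then

$$M\|D_{ij}\xi\|<1+2(i-1)+2(j-1)<2^{\ell+3}.$$

Unless $ij$ is rough, $\|D_{ij}\xi\|\ge|\langle\alpha_{ij},\xi\rangle|/2$, and therefore $|\langle\alpha_{ij},\xi\rangle|<\tau_\ell$. We apply (A.1) to these edges and charge each rough edge $2^{\ell+3}\lambda_i\le8n^2$. By Lemma A.3,

$$\mathbb E\Big[1_{\mathcal G}\sum_i\lambda_ih_i^2\Big]\le\sum_{\ell\ge1}\frac{2^{\ell+3}}{\tau_\ell}\Phi_\ell+32n^2S=\frac M2\sum_{\ell\ge1}\Phi_\ell+32n^2S\le7\cdot10^5n^2S.$$

Finally, $\sum_{j\ne i}\|Q_{ij}\mathbf u_i\|^2=\lambda_i$ implies

$$F(\mathbf t)\le2M^2F(U\xi)+4\sum_i\lambda_ih_i^2.$$

Thus $\mathbb E[1_{\mathcal G}F(\mathbf t)]\le3\cdot10^6n^2S$. Markov's inequality proves the theorem with $C=1.2\cdot10^7$. ∎

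## Appendix B. Construction of the Formations

**Ratio systems.** A *ratio system* consists of real variables $x_u$ and a connected graph of $N$ constrained pairs. Each orientation $(u,v)$ of a constrained pair has a finite, possibly empty, set $R_{uv}\subset[1/8,8]$ of rationals. The set $R_{vu}$ consists of the reciprocals of $R_{uv}$.

A *solution* satisfies $x_v/x_u\in R_{uv}$ for all constrained pairs. Given $\omega>0$, a *near-solution* has all $x_u\ne0$, and satisfies

$$\operatorname{dist}(x_v/x_u,R_{uv})<2\omega$$

for every constrained $(u,v)$ with $|x_v|\le|x_u|$. The distance to the empty set is infinite.

**Lemma B.1.** *From a 3-CNF formula one can construct, in polynomial time, a ratio system with a distinguished variable $x_0$ and the following properties.*

*(a) The solutions with $x_0=1$ correspond bijectively to the satisfying assignments. Their coordinates lie in $[1,8]$, and each Boolean variable $y$ is encoded by $x_y\in\{1,8\}$.*

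*(b) If $\omega\le10^{-3}$, every near-solution with $x_0=1$ is within $136\omega$ of such a solution in each coordinate.*

*Proof.* Discard tautological clauses. For each Boolean variable $y$, require $x_y/x_0\in\{1,8\}$. For each clause $c$, number the assignments of its variables that satisfy it by integers $j\in\{1,\dots,7\}$. Require $x_c/x_0$ to be one of these numbers. If $y$ occurs in $c$, require $x_c/x_y\in\{j/b_j\}_j$, where $b_j\in\{1,8\}$ encodes the value of $y$ in assignment $j$.

The fourteen numbers $j/b$, with $1\le j\le7$ and $b\in\{1,8\}$, differ pairwise by a factor of at least $8/7$. In particular, $j/b$ determines both $j$ and $b$. This proves (a).

In a near-solution, each constrained ratio, in either orientation, equals an allowed value times a factor in $[1-17\omega,1+17\omega]$. Round each $x_u=x_u/x_0$ to that allowed value $\bar x_u$. This moves it by at most $136\omega$. Each constrained $\bar x_c/\bar x_y$ is then one of the fourteen numbers, and is within a factor $1.06<8/7$ of an allowed one. Hence it is allowed, which proves (b). ∎

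**Vertices and lines.** Fix an integer $k\ge2$ and $\omega\in[k^{-2},1]$. Put $K=10^4$ and $\zeta=1/(Kk^2)$. Let $p$ and $q$ range over

$$p\in\{i/k:0\le i\le3k\},\qquad q\in\{1+j/k+j/k^2:0\le j<k\}\subset[1,2).$$

Every multiple of $k^{-2}$ in $[-1,1]$ equals some $q-p$. Indeed, write it as $1-a/k+j/k^2$ with integers $0\le a\le2k$ and $0\le j<k$, and take $i=a+j$.

We create the vertices below for every variable $u$ and for both orientations $(u,v)$ of every constrained pair. Each vertex $P$ has an *ideal position* $P(x)$, which is linear in $x$ and lies in the first coordinate plane of $\mathbb R^d$. The last column lists its *parents* and the directions of the *construction edges* to them.

| Vertex | Ideal position | Parents and directions |
|---|---|---|
| $o$ | $(0,0)$ | none |
| $X_u$ | $(x_u,0)$ | $o$: $(1,0)$ |
| $Y_u$ | $(0,x_u)$ | $o$: $(0,1)$; $X_u$: $(1,-1)$ |
| $Z_u$ | $(x_u,x_u)$ | $X_u$: $(0,1)$; $Y_u$: $(1,0)$ |
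| $W_{uv}$ | $(x_v,x_u)$ | $X_v$: $(0,1)$; $Y_u$: $(1,0)$ |
| $A^p_{uv}$ | $(x_v+px_u,0)$ | $o$: $(1,0)$; $W_{uv}$: $(p,-1)$ |
| $B^q_{uv}$ | $(qx_u,0)$ | $o$: $(1,0)$; $Y_u$: $(q,-1)$ |
| $H^q_{uv}$ | $qx_u(1,\zeta)$ | $o$: $(1,\zeta)$; $B^q_{uv}$: $(0,1)$ |
| $\tilde H^q_{uv}$ | $qx_u(1+\zeta^2,\zeta^2)$ | $B^q_{uv}$: $(1,1)$; $H^q_{uv}$: $(\zeta,\zeta-1)$ |

The ideal configuration $\mathbf t(x)$ has zero residual on every construction edge.

Whenever $\operatorname{dist}(q-p,R_{uv})\ge\omega$, add a *test edge* $A^p_{uv}B^q_{uv}$ with direction $(1,0)$. Its ideal length is $|x_v-(q-p)x_u|$. If $x$ is a solution, this is at least $\omega|x_u|$.

Conversely, suppose that $x$ has nonzero coordinates and is not a near-solution. Take a violating pair $(u,v)$ with $|x_v|\le|x_u|$, and round $x_v/x_u$ to the nearest multiple of $k^{-2}$. This produces a test edge with

$$|x_v-(q-p)x_u|\le|x_u|/(2k^2).\tag{B.1}$$

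We use two versions of the construction. Both have $n=\Theta(Nk)$ vertices.

- The *basic instance* omits the vertices $H$ and $\tilde H$. It has *tilted edges* $oZ_u$ with direction $(1,1+\mu)$, where $0<\mu\le k^{-2}$.
- The *parallax instance* has all the vertices and no tilted edges. For each test edge $A^p_{uv}B^q_{uv}$, it also has the edge $A^p_{uv}\tilde H^q_{uv}$ with direction $(1,0)$.

**Lemma B.2.** *Both graphs are generically parallel rigid in $\mathbb R^d$.*

*Proof.* A generic point is determined by the lines to two known points. So it suffices to order the vertices, starting from an edge, so that each later vertex has two earlier neighbors.

Begin with $o,X_u,Y_u$ for one variable $u$, and traverse a spanning tree of the constraint graph. To pass from $u$ to a new variable $v$, list $B^1_{uv},A^3_{uv},W_{uv},X_v,Y_v$. The test edge $A^3_{uv}B^1_{uv}$ exists because $q-p=-2$. Finally, list the remaining vertices in the order of the table. ∎

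For an arbitrary configuration $\mathbf t$, define its *readout* $x$ by letting $x_u$ be the first coordinate of $\mathbf t_{X_u}-\mathbf t_o$.

**Lemma B.3.** *Suppose the residuals $\|Q_{ij}(\mathbf t_i-\mathbf t_j)\|$ are at most $\delta$ on the construction edges of $P$ and of its ancestors. Then $\|\mathbf t_P-\mathbf t_o-P(x)\|\le K\delta$.*

*Proof.* The error is zero at $o$ and at most $\delta$ at $X_u$. At any other vertex, the two construction lines satisfy $|\cos\varphi|\le0.95$. If the parents have errors at most $e$, each of the two projections of the new error is at most $\delta+e$. By (1.3), the new error is at most $7(\delta+e)$.

This gives $14\delta$ at $Y$, then $105\delta$ at $Z,W,B$, then $742\delta$ at $A,H$, and $5201\delta$ at $\tilde H$. ∎

## Appendix C. Proofs of Theorems 2.4 and 2.5

In the basic instance, the ideal residual of the tilted edge $oZ_u$ is

$$\frac{\mu|x_u|}{\sqrt{1+(1+\mu)^2}}\in\big[\mu|x_u|/3,\ \mu|x_u|\big].\tag{C.1}$$

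All other ideal residuals vanish. For generic $x$, no edge of $\mathbf t(x)$ has length zero, and $\theta(\mathbf t(x))\le\mu/2$. The instance is therefore $\mu$-accurate.

**Lemma C.1.** *If the ratio system has no near-solution, the basic instance has $\mathrm{OPT}\ge\mu^2k^4/(16K^2)$.*

*Proof.* Suppose a feasible $\mathbf t$ has $\delta:=\sqrt{F(\mathbf t)}<\mu k^2/(4K)\le1/(4K)$, and let $x$ be its readout. By Lemma B.3, every edge has ideal length at least $1-2K\delta>1/2$. In particular, all $x_u$ are nonzero.

Lemma B.3 and (C.1) give $\mu|x_u|/3\le(K+1)\delta$, so $|x_u|<k^2$ for all $u$. Now (B.1) produces an edge of ideal length less than $1/2$, a contradiction. ∎

*Proof of Theorem 2.4.* Use two variables, with $R_{12}=R_{21}=\emptyset$ and $\omega=1$. Set

$$k=\lfloor\sqrt m/20\rfloor,\qquad\mu=\min\{\epsilon,k^{-2}\},\qquad\Lambda=\max\{1,80k^2/m_*\}.$$

The hypothesis implies $n\ge81$, $k\ge2$ and $k^2\ge m/1600$. The basic instance has $8k+11\le n$ vertices. Bring the number up to $n$ by adding vertices $J_4,J_5,\dots$. The vertex $J_j$ has ideal position $(jx_1,0)$, and is joined to $o$ with direction $(1,0)$ and to $Y_1$ with direction $(j,-1)$. So far there are at most $2n+8k^2\le m$ edges.

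All but nine vertices are of type $A$, $B$ or $J$, and lie ideally on the first axis. Their first coordinates are linear forms in $(x_1,x_2)$, with coefficient vectors

$$(p,1),\quad(1,p),\quad(q,0),\quad(0,q),\quad(j,0).$$

Call a pair of these vertices *available* if its coefficient vectors are at distance at least $1/\Lambda$. Every such pair involving a $J_j$ is available.

The $A$ and $B$ vertices number at most $10k$. They form four collinear families, each with spacing at least $1/k$. Hence the number of pairs that are not available, including those involving the nine other vertices, is at most

$$9n+\tfrac12\cdot10k\cdot4\,(2k/\Lambda+1)\le10n+m_*/2\le\binom n2-m.$$

We can therefore add available pairs, with direction $(1,0)$, until there are exactly $m$ edges. The instance remains $\mu$-accurate. Adding vertices and edges cannot lower OPT, so the bound of Lemma C.1 still holds.

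For the relaxation, let $U_P$ be the $d\times2$ matrix with columns $\Lambda P(1,0)$ and $\Lambda P(0,1)$. Construction, test and tilted edges have $\|D_{ij}\|_F\ge\Lambda\ge1$, by inspection. Available pairs have $\|D_{ij}\|_F\ge1$ by definition. Only the two tilted edges contribute to the cost, so $\mathrm{SDR}\le2\mu^2\Lambda^2$. Consequently,

$$\frac{\mathrm{OPT}}{\mathrm{SDR}}\ge\frac{(k^2/\Lambda)^2}{32K^2}\ge\frac{(m_*/1600)^2}{32K^2}.\qquad∎$$

*Proof of Theorem 2.5.* Apply Lemma B.1 to a 3-CNF formula, where we may assume that $N$ is large. Build the basic instance with $\omega=10^{-3}$, $k=N^b$ and $\mu=2^{-n}$. Here $b$ is a large integer depending only on $\eta$.

If the formula is satisfiable, let $x$ be a solution with $x_0=1$. Then $\mathbf t(x)/\omega$ is feasible, and (C.1) gives $\mathrm{OPT}\le64(N+1)\mu^2/\omega^2$. If the formula is unsatisfiable, there is no near-solution, and Lemma C.1 applies.

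The ratio of the two bounds is $\Omega(k^4/N)$. Since $n=O(Nk)$, it exceeds $n^{4-\eta}$ for large $b$. The statement in terms of $m$ follows from $m\le n^2$, as $\eta$ is arbitrary. ∎

## Appendix D. Proofs of Theorems 3.2 and 3.3

In the parallax instance, geometry takes the place of the repulsion constraints. The vertex $A$ must see the two ends of the short segment $B\tilde H$ in almost the same direction, so it cannot come too close to $B$. Set

$$\epsilon=5\zeta^2/\omega,\qquad\theta_0=\zeta^2k^2/40=1/(40K^2k^2).$$

**Lemma D.1.** *In the parallax instance:*

*(a) if $x$ is a solution, then $\theta(\mathbf t(x))<\epsilon$;*

*(b) if $\theta(\mathbf t)\le\theta_0$, then the readout $x$ is a near-solution, and every vertex $P$ satisfies $\|\mathbf t_P-\mathbf t_o-P(x)\|\le\|x\|_\infty/k^2$.*

*Proof.* (a) A solution has coordinates of one sign, so no construction or test edge has length zero. Only the edges $A\tilde H$ have nonzero residual. That residual is at most $2\zeta^2|x_u|$, while the length is at least $(\omega-2\zeta^2)|x_u|\ge\omega|x_u|/2$. Hence the misfit is at most $4\zeta^2/\omega$.

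(b) The edges $oX_u$ force $x_u\ne0$. Suppose $x$ is not a near-solution. Let $AB$ be the test edge in (B.1), so that $|x_v|\le|x_u|$, and let $H,\tilde H$ be the vertices attached to $B$. We write $|PP'|$ for $\|\mathbf t_P-\mathbf t_{P'}\|$.

Let $\delta$ be the largest residual on the construction edges of $A$, $B$ and their ancestors. These edges have ideal length at most $4|x_u|$. By Lemma B.3,

$$\delta\le\theta_0(4|x_u|+2K\delta),\qquad\text{and so}\qquad\delta\le5\theta_0|x_u|.\tag{D.1}$$

Lemma B.3 and (B.1) now give

$$|AB|\le|x_u|/k^2,\qquad|oB|\ge|x_u|/2.\tag{D.2}$$

The sine between two edges of $\mathbf t$ differs by at most $2\theta_0$ from the sine between their measured lines. Thus the angle at $o$ in the triangle $oBH$ has sine at least $\zeta/2$. The same holds for the angle at $H$ in the triangle $BH\tilde H$. It follows that

$$|B\tilde H|\ge\frac\zeta2|BH|\ge\frac{\zeta^2}4|oB|\ge\frac{\zeta^2}8|x_u|.$$

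In the triangle $AB\tilde H$, the sine at $\tilde H$ is at least $1/2$, and the sine at $A$ is at most $2\theta_0$. The law of sines yields

$$|AB|\ge\frac{|B\tilde H|}{4\theta_0}\ge\frac{\zeta^2|x_u|}{32\theta_0}=\frac{5|x_u|}{4k^2},$$

contradicting (D.2).

For the last assertion, repeat (D.1) over all construction edges, with $\|x\|_\infty$ in place of $|x_u|$, and apply Lemma B.3. ∎

*Proof of Theorem 3.2.* Assume $\eta<1$, and fix a rational $\eta'\in[\eta/3,\eta/2]$. Apply Lemma B.1, and build the parallax instance with $k=N^b$ and $\omega=1/\lceil k^{\eta'}\rceil$. For large $b=b(\eta)$ and large $N$, we have $k^{-2}\le\omega\le10^{-3}$ and

$$\theta_0/\epsilon=k^2\omega/200\ge n^{2-\eta},\qquad\omega=o(n^{-\eta/4}).\tag{D.3}$$

If the formula is satisfiable, the instance is $\epsilon$-accurate by Lemmas B.2 and D.1(a). Otherwise, Lemmas B.1 and D.1(b) show that every $\mathbf t$ has $\theta(\mathbf t)>\theta_0$. ∎

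*Proof of Theorem 3.3.* We use the following form of the Valiant–Vazirani theorem [12]. If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $2/3$, then NP = RP.

Take such a formula, and let $\bar x$ be the unique solution of its ratio system with $\bar x_0=1$. Fix a Boolean variable $y$. Start from the instance in the previous proof, and add three groups of vertices, each as large as that instance. They consist of copies of $X_0$, $Y_0$ and $X_y$, respectively. A copy of $Y_0$ is attached in the same way as $Y_0$. A copy of $X_u$ is attached in the same way as $B^1_{uv}$, to $o$ and $Y_u$. Lemmas B.2, B.3 and D.1 still hold, and so does (D.3).

Choose a generic ground truth $\mathbf t^0$ of misfit at most $\epsilon$, with every vertex within $\omega$ of its position in $\mathbf t(\bar x)$.

Suppose $\theta(\mathbf t)\le n^{2-\eta}\epsilon$. Translate and rescale $\mathbf t$ so that $\mathbf t_o=\mathbf0$ and $x_0=1$. By Lemmas D.1(b) and B.1, every vertex is within $O(\omega)$ of its position in $\mathbf t^0$. A quarter of the points of $\mathbf t^0$ lie near $(1,0)$ and a quarter near $(0,1)$, so $\sum_i\|\mathbf t^0_i-\mathbf t_c\|^2=\Omega(n)$. Hence $\mathrm{NRMSE}(\mathbf t)=O(\omega)$. By (D.3), the instance is $(n^{2-\eta},n^{-\eta/4})$-identifiable.

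Now consider an estimate with $\mathrm{NRMSE}\le10^{-3}$. The diameter of $\mathbf t^0$ is at most $40$, so after alignment the root mean squared error is at most $0.04$. The centroids $\mathbf g_1,\mathbf g_2,\mathbf g_3$ of the three groups are then within $0.1$ of $(1,0)$, $(0,1)$ and $(\bar x_y,0)$. Thus

$$\bar x_y=8\iff\|\mathbf g_3-\mathbf g_1\|>\|\mathbf g_2-\mathbf g_1\|.$$

This comparison does not depend on the alignment, so it can be read from the estimate. Repeating for each $y$, with majority voting, recovers the satisfying assignment. ∎
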